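# Direct Translations of Observer-Aware MDPs into POMDPs and their Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Finite-horizon planning in an Observer-Aware MDP (OAMDP) with a Bayesian observer reduces to POMDP planning by way of quantified Boolean formulas. We ask what a *direct* translation costs: the POMDP keeps the actions and horizon, observes the OAMDP's state, and reproduces the average reward of every policy within $\varepsilon$. Fix $\varepsilon\le 1/100$, let the observer consider $k$ types, and let the model size and horizon be polynomial in $k$. For standard legibility, explicability and entropy rewards, we show that the worst-case number of POMDP states is $\exp(\tilde\Theta(\sqrt k))$. This subexponential size requires very large rewards. When the OAMDP pays the posterior of the true type and the POMDP's rewards are bounded by $W\ge1$, the answer is $\exp(\tilde\Theta(\sqrt k+k/\ln 2W))$. Finally, requiring only that every optimal policy of the POMDP be optimal for the OAMDP can force $2^{\Omega(k)}$ states, whatever the rewards.

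## 1 INTRODUCTION

Consider a delivery robot in a building with $k$ offices, and a person who is trying to guess where it is going. A robot that wants to be understood must account for how each move changes the person's belief about all $k$ destinations. An engineer who has a POMDP solver would like to hide this bookkeeping in the state of a POMDP. How many states does that take?

The robot's problem is an Observer-Aware MDP (OAMDP), introduced by Miura and Zilberstein (2021). They proved that its finite-horizon value problem is PSPACE-complete for Bayesian observers, and deduced a polynomial-time reduction to POMDPs through QSAT. That reduction is only guaranteed to preserve the answer to one yes/no question. They also explained why the natural direct encoding, which puts the type in the hidden state, fails, and remarked that no other was apparent. This leaves open whether their reduction can be improved to one that preserves the planning problem itself.

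In this paper, we prove that no such reduction has polynomial size, and we determine the best possible size up to logarithmic factors in the exponent. Call a POMDP an $\varepsilon$-translation if it has the same policies as the OAMDP and gives each the same average reward within $\varepsilon$. For $0<\varepsilon\le1/100$ and a bound $W\ge1$ on the POMDP's rewards, write $\ell=\ln(1/\varepsilon)$ and

$$\Phi(k,\varepsilon,W)=\min\Big\{k,\ \sqrt{k\ell}+\frac{k\ell}{\ln(W/\varepsilon)}\Big\}.$$

We first construct translations (Section 3). When the reward is the posterior of one type, $\exp(\tilde O(\Phi))$ hidden states per OAMDP state suffice (Theorem 1). The POMDP secretly draws a shortlist of types, which can be as small as about $\sqrt k$, and tracks only those. With unrestricted $W$ and fixed $\varepsilon$, the square-root exponent extends to entropy and to all Euclidean-Lipschitz rewards (Theorem 2).

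After discussing earlier work (Section 4), we give a deterministic two-action OAMDP whose smallest translation has $\exp(\Theta(\Phi))$ states for the posterior reward (Section 5, Theorem 3). The lower bound also covers the other standard rewards and sufficiently rational Boltzmann models. We then show that preserving only optimal policies does not restore polynomial size (Section 6, Theorem 4). None of the bounds relies on a complexity assumption.

## 2 BACKGROUND

**OAMDP** An OAMDP $M$ with a Bayesian observer has finite sets of states $S$, actions $A$ and types $\Theta$, with $|\Theta|=k\ge2$. It also has transitions $T$, an initial state $\iota$, a prior $b_0$, an observer model $\hat{Pr}(s',a\mid\theta,s)$, a reward $R$ on beliefs, and a horizon $H\ge1$. The available actions may depend on the state. A history $h_t=(s_0,a_0,\dots,s_t)$ is *feasible* if it has positive probability under some policy. The observer assigns it the weights and belief

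$$w_\theta(h_t)=b_0(\theta)\prod_{i<t}\hat{Pr}(s_{i+1},a_i\mid\theta,s_i),\qquad B(h_t)=\frac{w(h_t)}{\|w(h_t)\|_1}.$$

We assume $w\ne0$ on feasible histories, and write $w(J)=\sum_{\theta\in J}w_\theta$. We let $L\ge1$ be such that all positive entries of $b_0$ and $\hat{Pr}$ are at least $e^{-L}$. Values of history-dependent policies are normalized per step:

$$V^\pi_M=\frac1{H+1}\,\mathbb E_\pi\sum_{t=0}^H R(B(h_t)).$$

**Rewards** Let $\theta^*$ be the true type, $\theta_0$ the type of a random agent, and $e_\theta$ the belief concentrated on $\theta$. We call four rewards *standard*:

- $b(\theta^*)$ and $-\|b-e_{\theta^*}\|_2$, for legibility;
- $-b(\theta_0)$, for explicability;
- the entropy $-\sum_\theta b(\theta)\ln b(\theta)$, for dissimulation.

These four, and every reward that is 1-Lipschitz in the Euclidean norm, satisfy

$$|R(b)-R(b')|\le k\,\|b-b'\|_1^{1/2}\quad\text{whenever }\|b-b'\|_1\le\tfrac12. \tag{1}$$

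For entropy, use $|x\ln x-y\ln y|\le t\ln(1/t)\le\sqrt t$, where $t=|x-y|\le 1/2$.

**POMDP** A POMDP $P$ has $N$ states, an initial distribution, a distribution over the next state and observation for each state and action, and a real reward for each state and action. Its *scale* is the largest absolute value of a reward. Its values $V_P^\pi$ are normalized as above.

Constants in $O$, $\Omega$ and $\Theta$ are absolute unless a parameter is declared fixed. A tilde hides factors polylogarithmic in $kHL/\varepsilon$.

## 3 TRANSLATING OAMDP TO POMDP

**Definition.** A POMDP $P$ has the *interface* of $M$ if it has the same actions and horizon, its observations are states of $M$, and the action-observation histories it generates from $\iota$ under available actions are feasible in $M$. Policies of $M$ are then policies of $P$. Such a $P$ is an *$\varepsilon$-translation* if $|V_P^\pi-V_M^\pi|\le\varepsilon$ for every policy $\pi$.

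The definition places no restriction on what the hidden states represent. An optimal policy of an $\varepsilon$-translation is $2\varepsilon$-optimal for $M$. Whenever we speak of $\varepsilon$-translations, we assume $0<\varepsilon\le1/100$.

### 3.1 SHORTLISTS OF TYPES

It suffices to approximate the reward by a sum of terms, each involving few types.

**Lemma 1.** *Let $R$ satisfy (1), and let $d\ge1$. For sets $J\subseteq\Theta$ with $|J|\le d$, let $f_J(w)$ depend only on $(w_\theta)_{\theta\in J}$. Suppose $\sum_J\sup|f_J|\le W$ and*

$$\Big|R(w/\|w\|_1)-\sum_Jf_J(w)\Big|\le\tfrac34\varepsilon\quad\text{for all nonzero }w\ge0.$$

*Then $M$ has an $\varepsilon$-translation of scale at most $W$ with $\ln N\le\ln|S|+O(d\ln(kHL/\varepsilon))$.*

*Proof.* Let $\xi=\frac12(\varepsilon/4k)^2$ and $\kappa=\xi/(H+1)$. Round every positive entry of $b_0$ and $\hat{Pr}$ down to an integer power of $e^{-\kappa}$. Up to time $H$, the resulting weights satisfy $e^{-\xi}w\le\tilde w\le w$. The two normalized vectors are within $2\xi$ in $\ell_1$ norm, so by (1) their rewards differ by at most $\varepsilon/4$. Each $\tilde w_\theta$ is $0$ or $e^{-j\kappa}$ for an integer $0\le j\le(H+1)\lceil L/\kappa\rceil$.

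The POMDP has states $(s,J,(\tilde w_\theta)_{\theta\in J})$. It draws $J$ once, with probability $p_J$ proportional to $\sup|f_J|$. It moves $s$ according to $T$, updates the stored weights (capping $j$ at the bound above), and reveals only $s$. Its reward is $f_J(\tilde w)/p_J$, which has absolute value at most $W$.

Under any policy, the observed history has the same law as in $M$ and is independent of $J$. The expected reward given $h_t$ is therefore $\sum_Jf_J(\tilde w(h_t))$, which is within $\varepsilon$ of $R(B(h_t))$. There are at most $(k+1)^d$ sets $J$, and the bound on $N$ follows. □

To find the $f_J$, we use the following result (Kahn et al., 1996; Buhrman et al., 1999). For $0<\eta\le1/3$, some real polynomial of degree $O(\sqrt{n\ln(1/\eta)})$ is within $\eta$ of the AND function everywhere on $\{0,1\}^n$.

**Lemma 2.** *There is a constant $C\ge1$ with the following property. Let $U$ be a set with $|U|\le k$, let $0<\eta\le1/3$, let $1\le n\le k$ be an integer, and put $D=C\sqrt{n\ln(1/\eta)}$. There are reals $c_J$, for $J\subseteq U$ with $|J|\le Dk/n$, such that $\sum_J|c_J|\le e^D$ and*

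$$\Big|\psi\Big(\sum_{\theta\in U}x_\theta\Big)-\sum_Jc_J\,\psi\Big(\sum_{\theta\in J}x_\theta\Big)\Big|\le\eta\int_0^\infty|g(\tau)|\,d\tau \tag{2}$$

*for all $x\ge0$ and all $\psi(s)=\int_0^\infty e^{-\tau s}g(\tau)\,d\tau$ with $g$ integrable.*

*Proof.* Symmetrizing the polynomial for AND gives a univariate $p$ with $|p(j/n)-\mathbf 1[j=n]|\le\eta$ for $j=0,\dots,n$. Its degree is at most $m$, where $1\le m\le n$ and $m=O(\sqrt{n\ln(1/\eta)})$.

Interpolate $p$ at the nodes $i\lfloor n/m\rfloor/n$, for $i=0,\dots,m$. These lie in $[0,1]$ and are at least $1/(2m)$ apart, and $|p|\le2$ on them. By Lagrange's formula, the absolute coefficients of $p$ sum to at most

$$2\sum_{i=0}^m\frac{2^m(2m)^m}{i!\,(m-i)!}\le2(8e)^m.$$

Expand $p((u_1+\dots+u_n)/n)$ and reduce using $u_i^2=u_i$. This does not increase the coefficient sum. The result is within $\eta$ of $\prod_iu_i$ on $\{0,1\}^n$, and hence on $[0,1]^n$ by multilinearity.

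Partition $U$ into $n$ possibly empty blocks of size at most $2k/n$, and substitute $u_i=\exp(-\tau\sum_{\theta\in\text{block }i}x_\theta)$. Each monomial becomes $\exp(-\tau\sum_{\theta\in J}x_\theta)$ for a set with $|J|\le2mk/n$. Integrating against $g$ gives (2). □

### 3.2 TRANSLATIONS FOR BELIEF-DEPENDENT REWARDS

**Theorem 1.** *Let $R(b)=b(\theta^*)$ or $R(b)=-b(\theta_0)$. For every $W\ge1$, $M$ has an $\varepsilon$-translation of scale at most $W$ with*

$$\ln N\le\ln|S|+O\big(\Phi(k,\varepsilon,W)\ln(kHL/\varepsilon)\big).$$

*Proof.* By symmetry, consider $b(\theta^*)$. Lemma 1 always applies with the single set $J=\Theta$, $d=k$ and scale $1$. This suffices if $\Phi=k$ or $\ln W<2C\ell$, since then $\Phi=\Omega(k)$.

Otherwise apply Lemma 2 with

$$U=\Theta\setminus\{\theta^*\},\qquad\eta=\varepsilon/2,\qquad n=\min\big\{k,\lfloor(\ln W)^2/(2C^2\ell)\rfloor\big\}\ge1.$$

Then $D\le C\sqrt{2n\ell}\le\ln W$, and $Dk/n=O(\sqrt{k\ell}+k\ell/\ln W)=O(\Phi)$. Take $g(\tau)=e^{-\tau}$, so that $\psi(s)=1/(1+s)$, and take $x_\theta=w_\theta/w_{\theta^*}$. Equation (2) becomes

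$$\Big|\frac{w_{\theta^*}}{w(\Theta)}-\sum_Jc_J\,\frac{w_{\theta^*}}{w_{\theta^*}+w(J)}\Big|\le\frac\varepsilon2. \tag{3}$$

When $w_{\theta^*}=0$, we define every fraction to be $0$. Lemma 1 now applies to the sets $J\cup\{\theta^*\}$. □

Each fraction in the sum is the belief of an observer who considers only a shortlist of types. The POMDP picks one such observer and pays a positive or negative multiple of that belief.

**Theorem 2.** *With no restriction on scale, $M$ has an $\varepsilon$-translation with $\ln N\le\ln|S|+O(d\ln(kHL/\varepsilon))$, where*

*(a) $d=\sqrt{k\ln(k/\varepsilon)}$ if $R$ is the entropy;*

*(b) $d=\varepsilon^{-1}\sqrt{k\ln k}$ if $R$ is 1-Lipschitz in the Euclidean norm.*

*Proof.* In both parts we use Lemma 2 with $n=k$, followed by Lemma 1.

(a) The contribution of $\theta$ to the entropy is $\psi(\sum_{\theta'\ne\theta}w_{\theta'}/w_\theta)$, where $\psi(s)=\ln(1+s)/(1+s)$. When $w_\theta=0$, we set this term and its approximants to $0$. Here $g(\tau)=-(\ln\tau+\gamma_E)e^{-\tau}$, with $\gamma_E$ Euler's constant, and $\int|g|\le2$. Applying (2) to all $k$ contributions with $\eta=\varepsilon/(4k)$ gives total error at most $\varepsilon/2$.

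(b) A constant is a term with $J=\emptyset$, so we may assume $|R|\le2$. Let $\hat b$ be the empirical distribution of $m=\lceil4/\varepsilon^2\rceil$ independent samples from $b$. Since $\mathbb E\|\hat b-b\|_2^2\le1/m$, we have $|\mathbb ER(\hat b)-R(b)|\le\varepsilon/2$.

The expectation $\mathbb ER(\hat b)$ is a sum of $k^m$ monomials $b(\theta_1)\cdots b(\theta_m)$ with coefficients in $[-2,2]$. With $I=\{\theta_1,\dots,\theta_m\}$, such a monomial equals

$$\Big(\prod_{j=1}^m\frac{w_{\theta_j}}{w(I)}\Big)\,\psi\Big(\sum_{\theta\notin I}\frac{w_\theta}{w(I)}\Big),\qquad\psi(s)=(1+s)^{-m}.$$

Again all terms are $0$ when $w(I)=0$. Now $g(\tau)=\tau^{m-1}e^{-\tau}/(m-1)!$ has integral $1$. Applying (2) to each monomial with $\eta=\varepsilon/(8k^m)$ adds error at most $\varepsilon/4$. Each resulting term involves at most $\min\{m,k\}+O(\sqrt{km\ln k})=O(d)$ types. □

These constructions match the reward at every feasible history. They therefore give an approximate $\alpha$-vector representation of the OAMDP's value function, over beliefs about shortlists and their weights.

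## 4 RELATIONSHIP TO PREVIOUS WORK

Miura et al. (2024) approximate OAMDPs by placing a grid on the observer's beliefs. Lepers et al. (2025) extend the model to partial observability and note that the Bellman operator does not preserve piecewise linearity and convexity. For rewards that are convex in the *acting* agent's belief, Araya-López et al. (2010) recover $\alpha$-vectors by piecewise linear approximation. We know of no earlier lower bound on the size of a POMDP representing an OAMDP, and of no translation subexponential in $k$.

The closest precedent for (3) is due to Chierichetti et al. (2024). They use the approximate degree of AND to recover the choice probabilities of a random utility model from slates of square-root size. Lemma 2 adapts that idea, together with the known trade-off between degree and coefficient size for AND (Servedio et al., 2012; Bogdanov and Williamson, 2017; Bogdanov et al., 2019). The lower bounds in that line of work concern sums of functions of few coordinates. A POMDP can compress its history in any way, so they do not apply directly.

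Our lower bound goes through set disjointness, where the two ends of the trade-off are known. Constant scale corresponds to the linear bound on randomized communication (Kalyanasundaram and Schnitger, 1992). Unrestricted scale corresponds to approximate rank (Razborov, 2003; Sherstov, 2011). To our knowledge, the intermediate range of Proposition 1 below is new. Its proof borrows Razborov's idea of passing to one variable that controls the intersection size. It also uses a complex two-point inequality, in the tradition of Beckner (1975) and Weissler (1979).

## 5 THE SIZE OF TRANSLATIONS

### 5.1 A TRADE-OFF FOR DISJOINTNESS

For $x,y\in\{0,1\}^n$, let $\mathrm{DISJ}(x,y)=\prod_i(1-x_iy_i)$. For complex $\rho$, define weights on pairs of bits:

$$\nu_\rho(1,1)=\rho,\qquad\nu_\rho(0,1)=\nu_\rho(1,0)=\tfrac13-\rho,\qquad\nu_\rho(0,0)=\tfrac13+\rho.$$

Both marginals equal $\mu$, where $\mu(0)=2/3$ and $\mu(1)=1/3$. Let $(K_\rho v)(x)=\sum_y\nu_\rho(x,y)v(y)/\mu(x)$. This is an averaging operator for $\rho\in[0,1/3]$. We need it to remain a contraction slightly outside that interval.

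**Lemma 3.** *If $q\ge2$ and $|\rho|\le1/(144q)$, then $K_\rho$ has norm at most $1$ on complex $L^q(\mu)$.*

*Proof.* Normalize $v=(v_0,v_1)$ so that $\max\{|v_0|,|v_1|\}=1$. Put $\bar v=(v_0+v_1)/2$, $\Delta=(v_1-v_0)/2$ and $\sigma=3\rho\Delta$. Then $K_\rho v$ takes the values $u_0=\bar v-\sigma$ and $u_1=v_0+2\sigma$. With $\phi(z)=|z|^q$, the claim is equivalent to

$$[\phi(u_1)-\phi(v_0)]+2[\phi(u_0)-\phi(\bar v)]\ \le\ \phi(v_0)+\phi(v_1)-2\phi(\bar v). \tag{4}$$

We show that $\frac14\min\{1,q|\Delta|^2\}$ lies between the two sides.

*Left side.* View $\phi$ as a convex function on $\mathbb R^2$. By convexity, the left side is at most $2|\sigma|\,|\nabla\phi(u_1)-\nabla\phi(u_0)|$. Both $u_0$ and $u_1$ lie in the disc of radius $1+1/q$. On that disc, the gradient has norm at most $3q$ and the Hessian has norm at most $3q^2$. Also $|u_1-u_0|=|1-9\rho||\Delta|\le2|\Delta|$. Since $|\Delta|\le1$, the left side is at most

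$$6|\rho||\Delta|\cdot6q\min\{1,q|\Delta|\}\le\tfrac14\min\{1,q|\Delta|^2\}.$$

*Right side.* Let $j=q/2\ge1$, and let the squared moduli of $v_0,v_1$ be $1$ and $1-2s$, in some order. The parallelogram law gives $|\bar v|^2=1-s-|\Delta|^2$. If $j(s+|\Delta|^2)\ge1$, then $\phi(\bar v)\le1/e$, and the right side is at least $1-2/e>1/4$. Otherwise, convexity and the mean value theorem bound it below by

$$2\big[(1-s)^j-(1-s-|\Delta|^2)^j\big]\ge2j|\Delta|^2(1-1/j)^{j-1}\ge q|\Delta|^2/e,$$

where $0^0=1$. This proves (4). □

**Proposition 1.** *Let $n$ be sufficiently large, $e^{-n/2000}\le\eta\le1/10$, and $W\ge1$. Let*

$$f(x,y)=\sum_{z=1}^Np_x(z)\,v_z(y),$$

*where each $p_x$ is a probability distribution and $v_z(y)\in[-W,W]$. If $|f-\mathrm{DISJ}|\le\eta$ everywhere, then, with $\lambda=\ln(1/\eta)$,*

$$\ln N=\Omega\Big(\sqrt{n\lambda}+\frac{n\lambda}{\ln(W/\eta)}\Big).$$

*Proof.* Consider the polynomial

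$$F(\rho)=\sum_{x,y}f(x,y)\prod_{i=1}^n\nu_\rho(x_i,y_i).$$

For $\rho\in[0,1/3]$ it is an average of $f$, so $|F(\rho)|\le2$. We show that $F$ grows quickly just to the left of $0$, which requires $N$ or $W$ to be large.

*Growth.* Define $\delta>0$ by $(1+\delta)^n=1/(2\eta)$. Then $\delta\le2\lambda/n<1/3$. Replacing $f$ by DISJ in the definition of $F$ gives $(1-\rho)^n$. The absolute values of $\nu_{-\delta}$ sum to $1+2\delta\le(1+\delta)^2$. Hence

$$F(-\delta)\ge(1+\delta)^n-\eta(1+\delta)^{2n}=\frac1{4\eta}. \tag{5}$$

*Bounds on a disc.* Let $|\rho|\le r\le1/288$ with $r>0$, and put $q=1/(144r)$ and $K=K_\rho^{\otimes n}$. Applying Lemma 3 one coordinate at a time shows that $K$ is a contraction on both $L^q(\mu^n)$ and $L^2(\mu^n)$. Since $F(\rho)=\mathbb E_{x\sim\mu^n}\sum_zp_x(z)(Kv_z)(x)$,

$$|F(\rho)|\le\mathbb E_x\max_z|Kv_z(x)|\le\Big(\sum_z\|Kv_z\|_q^q\Big)^{1/q}\le WN^{144r}.$$

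For a second bound, take an orthonormal basis $(g_i)$ of the span of the $v_z$ in $L^2(\mu^n)$. It has at most $N$ elements. Write $f(x,\cdot)=\sum_i\alpha_i(x)g_i$, so that $\sum_i\alpha_i(x)^2\le4$. By Cauchy–Schwarz,

$$|F(\rho)|=\Big|\sum_i\mathbb E_x\,\alpha_i(x)(Kg_i)(x)\Big|\le2\sqrt N.$$

Thus $|F|\le\Gamma(r):=\min\{2\sqrt N,\,WN^{144r}\}$ on the disc of radius $r$. Note that $\Gamma(r)\ge1$.

*Comparison.* Let $6\lambda/n\le r\le1/288$, a nonempty range by the assumption on $\eta$. Consider $\zeta\mapsto F(\frac r3\sin^2\zeta)$ on the strip $0\le\operatorname{Im}\zeta\le1$. It is bounded by $2$ on the real line. It is bounded by $\Gamma(r)$ on the whole strip, because $|\sin\zeta|^2\le\cosh^21<3$.

The argument of $F$ equals $-\delta$ at $\zeta=i\operatorname{arsinh}\sqrt{3\delta/r}$, whose imaginary part is at most $\sqrt{6\lambda/(nr)}\le1$. Hadamard's three-lines theorem and (5) give

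$$\frac1{4\eta}\le2\,\Gamma(r)^{\sqrt{6\lambda/(nr)}}.$$

Since $\eta\le1/10$, we have $\ln(1/(8\eta))\ge\lambda/11$. Therefore

$$\ln\Gamma(r)\ge\sqrt{n\lambda r}/27. \tag{6}$$

Taking $r=1/288$ gives $\ln N=\Omega(\sqrt{n\lambda})$.

Next let $\omega=\ln(W/\eta)\ge\lambda$ and $r=(54\omega)^2/(n\lambda)\ge6\lambda/n$. If $r>1/288$, then $n\lambda/\omega=O(\sqrt{n\lambda})$ and we are done. Otherwise (6) gives $\omega+144r\ln N\ge2\omega$, so $\ln N\ge\omega/(144r)=\Omega(n\lambda/\omega)$. □

### 5.2 AN OAMDP THAT ATTAINS THE TRADE-OFF

We define $M_n$ as follows.

- There are $k=n+2$ types with a uniform prior: $\theta_0$, $\theta^*$, and *rivals* $1,\dots,n$.
- The states form a chain $0,1,\dots,3n+1$, starting at $0$, and the last is absorbing. Both actions, $0$ and $1$, advance along the chain. The horizon is $H=6n+1$.
- The observer knows the dynamics. It expects each type to choose uniformly, except at steps where the type *insists* on action $1$ and takes it with probability one.
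- Numbering steps from $1$, rival $i$ insists at steps $1,\dots,n$, at step $n+i$, and at step $2n+i$. Type $\theta^*$ insists only at step $3n+1$. Type $\theta_0$ never insists.

**Theorem 3.** *Let $n$ be sufficiently large, $0<\varepsilon\le1/100$ and $W\ge1$.*

*(a) For each standard reward, every $\varepsilon$-translation of $M_n$ of scale at most $W$ has $\ln N=\Omega(\Phi(k,\varepsilon,W))$.*

*(b) For $R(b)=b(\theta^*)$, some such translation has $\ln N=O(\Phi(k,\varepsilon,W))$.*

*Proof.* (a) We may assume $\varepsilon\ge e^{-n/2000}$. At that error the claimed bound is already $\Omega(k)$, and it then holds for all smaller errors.

For $x,y\in\{0,1\}^n$ and $u\in\{0,1\}$, let $\pi_{xyu}$ play the sequence $1^n\,x\,y\,u$ followed by zeros. From time $3n+1$ on, which is half of the time steps, the belief $b^u$ is proportional to

$$w_{\theta_0}=1,\qquad w_{\theta^*}=2u,\qquad w_i=2^{n+2}x_iy_i.$$

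Earlier beliefs do not depend on $u$. So $V_M^{\pi_{xy1}}-V_M^{\pi_{xy0}}=\frac12(R(b^1)-R(b^0))$.

If $\mathrm{DISJ}(x,y)=1$, then $R(b^1)-R(b^0)$ equals

$$G=R\big(\tfrac23e_{\theta^*}+\tfrac13e_{\theta_0}\big)-R(e_{\theta_0}).$$

For the four standard rewards, $G$ is $2/3$, $2\sqrt2/3$, $2/3$ and $\ln3-\frac23\ln2$. Each exceeds $1/2$. If $\mathrm{DISJ}(x,y)=0$, then $\|b^1-b^0\|_1\le2^{-n}$, and (1) gives $|R(b^1)-R(b^0)|\le k2^{-n/2}$.

Given a translation $P$, define

$$f(x,y)=\frac2G\big(V_P^{\pi_{xy1}}-V_P^{\pi_{xy0}}\big).$$

Then $|f-\mathrm{DISJ}|\le8\varepsilon+2k2^{-n/2}\le9\varepsilon$ for large $n$.

Let $p_x$ be the distribution of $P$'s state after the actions $1^nx$. The rewards for these actions cancel in $f$. The remaining actions depend only on $y$ and $u$. Hence $f(x,y)=\sum_zp_x(z)v_z(y)$ with $|v_z(y)|\le8W$. Apply Proposition 1 with error $\eta=10\varepsilon$ and bound $8W$. The claim follows because $\ln(1/\eta)\ge\ell/2$ and $\ln(8W/\eta)\le\ln(W/\varepsilon)$.

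(b) Given the state of $M_n$, each ratio $w_\theta/w_{\theta_0}$ is either zero or one known number. The terms $f_J$ in Theorem 1 depend only on ratios of weights, so one bit per tracked type evaluates them exactly. Tracking all types gives $\ln N=O(k)$, which settles the cases $\Phi=k$ and $\ln W<2C\ell$.

In the remaining case $\ell\le k$. The sum in (3) has error at most $\varepsilon/2$, sets of size $O(\Phi)$, and $W_0:=\sum_J\sup|f_J|\le\min\{W,e^{C\sqrt{2k\ell}}\}$. We reduce the number of sets by sampling, as in Newman (1991).

There are fewer than $2^{H+1}$ histories up to time $H$. Draw $O(1+HW_0^2/\varepsilon^2)$ sets independently with the probabilities $p_J$ of Lemma 1. By Hoeffding's inequality and a union bound, for some outcome the sample mean of $f_J/p_J$ is within $\varepsilon/2$ of $\sum_Jf_J$ at every history. Let the POMDP choose uniformly from this sample. Then $\ln N=O(\ln k+\sqrt{k\ell}+\ell+\Phi)=O(\Phi)$. □

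Part (a) does not depend on the observer ruling types out. Give each type reward $-1$ for action $0$ where it insists, and reward $0$ otherwise. The Boltzmann model $\hat\pi\propto\exp(\beta Q^*)$ of Baker et al. (2009) tends to the model of $M_n$ as $\beta\to\infty$. Beliefs converge as well, since $\theta_0$ always has positive weight. For large enough $\beta$, every policy value moves by at most $\varepsilon/8$. The error of $f$ then stays at most $10\varepsilon$, and the same proof applies.

**Corollary 1.** *Fix $0<\varepsilon\le1/100$ and $c\ge2$. Among OAMDPs with $k$ types and $|S|,H,L\le k^c$, the worst-case size of the smallest $\varepsilon$-translation is $\exp(\tilde\Theta(\sqrt k))$ for each standard reward. For $R(b)=b(\theta^*)$ and scale at most $W\ge1$, it is $\exp(\tilde\Theta(\sqrt k+k/\ln2W))$.*

*Proof.* Combine Theorems 1, 2 and 3(a). □

In particular, rewards of polynomial magnitude require $\exp(\Omega(k/\ln k))$ states for $M_n$. A scheme that rounds the belief to a finite grid and pays the rounded $b(\theta^*)$ has scale $1$. If it evaluates all policies of $M_n$ within $1/100$, it needs $2^{\Omega(k)}$ grid points, however the grid and the possibly randomized rounding are chosen.

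## 6 PRESERVING ONLY OPTIMAL POLICIES

One might accept a POMDP that distorts values, provided that solving it produces the right behavior.

**Definition.** Let $\varepsilon\ge0$. A POMDP with the interface of $M$ is *$\varepsilon$-faithful* if each of its optimal policies, at every feasible history, uses only actions whose normalized optimal Q-value in $M$ is within $\varepsilon$ of the best.

The *sign-rank* of a $\pm1$ matrix is the least rank of a real matrix whose entries are nonzero and have those signs. We use two published bounds.

- The matrix $[(-1)^{\sum_ix_iy_i}]$, for $x,y\in\{0,1\}^n$, has sign-rank at least $2^{n/2}$ (Forster, 2002).
- The sign matrix of $\bigwedge_{i=1}^m\bigvee_{j=1}^{m^2}(x_{ij}\wedge y_{ij})$ has sign-rank $2^{\Omega(m)}$ (Razborov and Sherstov, 2010).

**Theorem 4.** *There are two families of OAMDPs with $n+2$ types, size and horizon polynomial in $n$, reward $b(\theta^*)$, and a single binary decision, with the following properties at every scale.*

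*(a) In the first, every $0$-faithful POMDP has $N\ge2^{n/2}$.*

*(b) In the second, $n=m^3$, and every $\frac1{5m}$-faithful POMDP has $N\ge2^{\Omega(m)}$.*

*Proof.* The types are $\theta^*$ and rivals $0,\dots,n$. Each rival has $\Lambda=5^{n+1}$ times the prior of $\theta^*$. Each feasible transition *eliminates* a specified set of rivals. A type assigns probability $0$ to transitions that eliminate it, and one common small probability to all other feasible transitions. Its remaining mass goes to an unreachable state, a device from the PSPACE-hardness proof of Miura and Zilberstein (2021). With $t$ surviving rivals, the reward is $1/(1+\Lambda t)$.

All states except one decision state offer the same single action. States record the stage and the latest random outcome. Nature first reveals uniform bits $x_1,\dots,x_n,y_1,\dots,y_n$ one at a time, and a zero at $x_i$ or $y_i$ eliminates rival $i$. The process then enters the decision state, with surviving rivals

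$$Z=\{0\}\cup\{i:x_i=y_i=1\}.$$

The agent chooses $a\in\{0,1\}$.

Suppose the two Q-values differ by more than $\varepsilon$ for every $(x,y)$. We claim that an $\varepsilon$-faithful $P$ has at least as many states as the sign-rank of this difference. Define the following quantities in $P$:

- $\mathbf p_x(z)$ is the joint probability of observing $x$ and reaching state $z$.
- $\mathbf T_y(z,z')$ is the probability, from $z$, of observing $y$ and the decision state and reaching $z'$.
- $\mathbf q_a(z')$ is the expected remaining normalized return from $z'$ under action $a$.

Up to an additive constant,

$$V_P^\pi=\sum_{x,y,a}\pi(a\mid x,y)\,\mathbf p_x\mathbf T_y\mathbf q_a.$$

If $\mathbf p_x\mathbf T_y(\mathbf q_0-\mathbf q_1)$ were zero or had the wrong sign, some optimal policy of $P$ would choose the wrong action at $(x,y)$. These numbers form a matrix of rank at most $N$, which proves the claim.

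(a) After the decision, nature goes through rivals $0,\dots,n$ and strikes each independently with probability $2/5$. A struck rival is eliminated. Let $U$ be the struck set. The state also records $a$ and the parity of the strikes so far. A last transition eliminates all rivals if $|U|\not\equiv a\pmod2$, and none otherwise. The horizon ends there.

Only the last reward depends on $a$, so

$$(H+1)\big(Q(0)-Q(1)\big)=\mathbb E\Big[(-1)^{|U|}\Big(\frac1{1+\Lambda|Z\setminus U|}-1\Big)\Big].$$

Replacing the fraction by $\mathbf 1[Z\subseteq U]$ changes this by less than $1/\Lambda$, and gives

$$\Big(-\frac25\Big)^{|Z|}\Big(\frac15\Big)^{n+1-|Z|}-\Big(\frac15\Big)^{n+1}=\frac{(-2)^{|Z|}-1}{\Lambda}.$$

Since $|Z|\ge1$, this has absolute value at least $3/\Lambda$. So $Q(0)-Q(1)$ has sign $(-1)^{|Z|}=-(-1)^{\sum_ix_iy_i}$, and Forster's bound applies.

(b) Split rivals $1,\dots,n$ into $m$ blocks of size $m^2$. Action $0$ eliminates all rivals with probability $1/(2m)$, and none otherwise. Under action $1$, nature picks a block uniformly and eliminates every rival outside it. The belief then stays fixed, and $H$ is chosen so that it is held for half of the time steps.

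Let $j$ be the number of blocks disjoint from $Z$. The expected final reward lies in $\frac1{2m}+[0,1/\Lambda]$ under action $0$, and in $\frac jm+[0,1/\Lambda]$ under action $1$. Since $\Lambda\ge25m$, the Q-values differ by at least $\frac12(\frac1{2m}-\frac1\Lambda)>\frac1{5m}$. Action $0$ is better exactly when every block meets $Z$. This is the function of Razborov and Sherstov. □

## 7 CONCLUSION

The polynomial reduction from OAMDP to POMDP cannot be improved to one that keeps the interface and preserves policy values (Theorem 3) or optimal policies (Theorem 4). For fixed accuracy and polynomial-size models, however, a direct translation can be much smaller than a belief grid. For the standard rewards its best worst-case size is $\exp(\tilde\Theta(\sqrt k))$, and reaching that size takes rewards with $\tilde\Omega(\sqrt k)$ bits.

These results concern representation. The translated POMDP must still be solved, and we do not claim a subexponential planning algorithm. Two gaps remain. One is the logarithmic factor between Theorem 1 and Theorem 3 for general observer models. The other is the right exponent for approximately faithful translations, where Theorem 4(b) gives a lower bound of $k^{1/3}$ at accuracy of order $k^{-1/3}$.

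## References

Mauricio Araya-López, Olivier Buffet, Vincent Thomas, and François Charpillet. A POMDP extension with belief-dependent rewards. In *Advances in Neural Information Processing Systems*, 2010.

Chris L. Baker, Rebecca Saxe, and Joshua B. Tenenbaum. Action understanding as inverse planning. *Cognition*, 113:329–349, 2009.

William Beckner. Inequalities in Fourier analysis. *Annals of Mathematics*, 102(1):159–182, 1975.

Andrej Bogdanov and Christopher Williamson. Approximate bounded indistinguishability. In *International Colloquium on Automata, Languages, and Programming*, 2017.

Andrej Bogdanov, Nikhil S. Mande, Justin Thaler, and Christopher Williamson. Approximate degree, secret sharing, and concentration phenomena. *arXiv:1906.00326*, 2019.

Harry Buhrman, Richard Cleve, Ronald de Wolf, and Christof Zalka. Bounds for small-error and zero-error quantum algorithms. In *Symposium on Foundations of Computer Science*, 1999.

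Flavio Chierichetti, Mirko Giacchini, Ravi Kumar, Alessandro Panconesi, and Andrew Tomkins. Tight bounds for learning RUMs from small slates. In *Advances in Neural Information Processing Systems*, 2024.

Jürgen Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65(4):612–625, 2002.

Jeff Kahn, Nathan Linial, and Alex Samorodnitsky. Inclusion-exclusion: Exact and approximate. *Combinatorica*, 16(4):465–477, 1996.

Bala Kalyanasundaram and Georg Schnitger. The probabilistic communication complexity of set intersection. *SIAM Journal on Discrete Mathematics*, 5(4):545–557, 1992.

Salomé Lepers, Vincent Thomas, and Olivier Buffet. Observer-aware probabilistic planning under partial observability. *arXiv:2502.10568*, 2025.

Shuwa Miura and Shlomo Zilberstein. A unifying framework for observer-aware planning and its complexity. In *Conference on Uncertainty in Artificial Intelligence*, PMLR 161:610–620, 2021.

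Shuwa Miura, Olivier Buffet, and Shlomo Zilberstein. Approximation algorithms for observer aware MDPs. In *Conference on Uncertainty in Artificial Intelligence*, PMLR 244:2573–2586, 2024.

Ilan Newman. Private vs. common random bits in communication complexity. *Information Processing Letters*, 39(2):67–71, 1991.

Alexander A. Razborov. Quantum communication complexity of symmetric predicates. *Izvestiya: Mathematics*, 67(1):145–159, 2003.

Alexander A. Razborov and Alexander A. Sherstov. The sign-rank of AC⁰. *SIAM Journal on Computing*, 39(5):1833–1855, 2010.

Rocco A. Servedio, Li-Yang Tan, and Justin Thaler. Attribute-efficient learning and weight-degree tradeoffs for polynomial threshold functions. In *Conference on Learning Theory*, 2012.

Alexander A. Sherstov. The pattern matrix method. *SIAM Journal on Computing*, 40(6):1969–2000, 2011.

Fred B. Weissler. Two-point inequalities, the Hermite semigroup, and the Gauss–Weierstrass semigroup. *Journal of Functional Analysis*, 32(1):102–121, 1979.
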